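# Polynomial Smoothed Evaluation Complexity for the General Nonlinear Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonlinear program on a compact set, with Hölder continuous second derivatives and a known feasible point. Add a small random linear term to the cost, and relax all the constraints by one small random tolerance. We show that, with high probability, a point within $\varepsilon$ of a strict local minimizer of the perturbed problem can be found with polynomially many evaluations of the problem functions and their derivatives, plus $O(\log\log(1/\varepsilon))$ more. No convexity, constraint qualification or nondegeneracy is assumed. Only evaluations are counted: the model subproblems are solved globally. If the Hölder condition or either perturbation is omitted, then $2^{\Omega(\sqrt n)}$ evaluations can be necessary in dimension $n$.

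## 1. Introduction

Convergence theorems in nonlinear programming usually have two parts. The first says that accumulation points satisfy a necessary condition. The second says that convergence is fast if one of these points is a nondegenerate minimizer. The method of Mukai and Polak [14], built from squared slack variables, Fletcher's penalty function and directions of negative curvature, is an early example in which the necessary condition is of second order. Their analysis requires the constraint gradients to remain independent along the iterates, and it does not say when fast convergence begins. They concluded from experience that failures are infrequent.

Spingarn and Rockafellar [18] gave qualitative support to this view: almost every linear perturbation of the cost and shift of the constraints produces a nondegenerate problem (see also [7]). However, a problem may have exponentially many critical points, and quantitative forms of Sard's theorem [19] have constants which are exponential in the dimension.

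Worst case theory gives bounds which are powers of $1/\varepsilon$ for finding $\varepsilon$-stationary points (see Cartis, Gould and Toint [4], and [12] for Fletcher's function). Such powers are unavoidable [3], and exact local solutions are computationally hard even for quadratic programs [1], [9]. Logarithmic bounds are known when a quantitative strict saddle property is assumed [13]. Smoothed analysis, in the sense of Spielman and Teng [17], has recently been applied to evaluation complexity by Cortild and Cartis [6], who consider convex and gradient dominated functions.

Here we prove a polynomial smoothed bound on the number of evaluations which precede superlinear convergence, for nonconvex problems with no constraint qualification. We assume a compact domain, Hölder continuous second derivatives and a feasible starting point. The cost is perturbed linearly, and the constraints, including the equalities, are relaxed by a random tolerance. For regular problems the relaxation can be dropped, and the bound then depends on a regularity constant. As in the theory of high order criticality in [4], work spent on minimizing models is not counted.

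The proof has three ingredients.

(i) A refinement step, applied to an exact penalty function in a trust region (cf. Fletcher [10]), converges superlinearly and certifies its own output.

(ii) If a random change in the data permits only a small expected decrease within a trust region, then that region probably contains a well conditioned minimizer. This is related to the isolation lemmas of [15] and [2], and to Clarke's observation [5] that almost all right hand sides give calm problems.

(iii) The data are made to follow a random walk which *ends* at the given problem after a random number of steps.

The third ingredient is the essential one. Isolation arguments apply to a region chosen independently of the noise, whereas a descent method chooses its region by looking at the noise. The walk restores the independence. Random walks of a linear term occur in stochastic localization [8], and a random iteration count occurs in [11].

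In Section 5 we show that the Hölder condition and both perturbations are necessary.

## 2. Perturbed Problems and a Refinement Step

Consider the problem

$$\min\{f(x)\mid g(x)=0,\ h(x)\le 0,\ x\in X\},\tag{1}$$

where $X\subset\mathbb R^n$ is a known compact set. Superscripts denote components, $\|\cdot\|$ is the Euclidean norm, and $B(z,r)$ is a closed ball. Let

$$q(x)=\max\{0,\ \max_i|g^i(x)|,\ \max_j h^j(x)\},\qquad f_v(x)=f(x)+\langle v,x\rangle .\tag{2}$$

The perturbed problem is

$$P(v,\beta):\qquad \min\{f_v(x)\mid q(x)\le\beta,\ x\in X\}.\tag{3}$$

**Assumption 1:** The functions $f$ and $q$ are continuous on $X$. An *evaluation* at $z\in X$ returns models $\hat f_z(x)$ and $\hat q_z(x)$, continuous in $(z,x)$, such that for known constants $L\ge1$ and $\omega\in(0,1]$,

$$|f(x)-\hat f_z(x)|\le L\|x-z\|^{2+\omega},\qquad |q(x)-\hat q_z(x)|\le L\|x-z\|^{2+\omega}\qquad(x\in X).\quad ¤$$

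This holds for (1) if the Hessians of $f$, $g^i$, $h^j$ are $\omega$-Hölder with constant $L$ on the convex hull of $X$: replace each function by its quadratic Taylor polynomial. It also holds if $f$ and $q$ are known Lipschitz functions of such smooth data, so semidefinite and complementarity constraints are covered. The algorithm will use $\hat f_z$ and $v$ only through the sum $\hat f_z+\langle v,\cdot\rangle$, and so need not know $v$.

**Assumption 2:** The pair $(v,\beta)$ is random, with $\beta\ge0$ and $E\|v\|<\infty$. For some $\sigma\in(0,1]$ and all $(a,a')\in\mathbb R^n\times\mathbb R$, the total variation distance between the laws of $(v,\beta)$ and $(v+a,\beta+a')$ is at most $(\|a\|+|a'|)/\sigma$. ¤

For example, $v$ may be $N(0,\sigma^2I)$, with $\beta$ independent and uniform on $[0,\sigma]$.

**Assumption 3:** A fixed point $x_0\in X$ with $q(x_0)\le0$ is given. ¤

We let $\Delta\ge1$ be any number such that

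$$\Delta\ge f(x_0)-\min_X f+(1+E\|v\|)\operatorname{diam}X.\tag{4}$$

For the rest of this section and the next, fix $c>0$ and $R>0$. Define

$$\theta(x;u,b)=f(x)+\langle u,x\rangle+c\max\{0,q(x)-b\},\tag{5}$$

and let $\hat\theta_z$ be the same expression formed from $\hat f_z$ and $\hat q_z$. Put $M=(1+c)L$, $\eta_r=Mr^{2+\omega}$ and $\eta=\eta_R$. Then

$$|\theta(x;u,b)-\hat\theta_z(x;u,b)|\le\eta_r\qquad\text{for }x\in X\cap B(z,r).\tag{6}$$

Ties in all minimizations are broken lexicographically.

**Refinement Step**

Data: $z\in X$ and $r\in(0,R]$.

Set $r'=(r/4)(r/R)^{\omega/2}$. Let $z'$ minimize $\hat\theta_z(\cdot\,;v,\beta-6\eta_r/c)$ over $X\cap B(z,r)$, and make an evaluation at $z'$. The step is *accepted* if

(T1) $q(z')\le\beta$;

(T2) $\|z'-z\|+r'\le r$;

(T3) every $x\in X\cap B(z,r)$ with $\hat\theta_z(x;v,\beta)\le f_v(z')+\eta_r$ satisfies $\|x-z'\|<r'$. ¤

**Proposition 1:** If the step is accepted, then $z'$ is feasible for $P(v,\beta)$ and lies within $r'$ of a local minimizer of $P(v,\beta)$.

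**Proof:** By (T1), the feasible points in $B(z,r)$ form a nonempty compact set. Let $y$ minimize $f_v$ on this set. By (6),
$$\hat\theta_z(y;v,\beta)\le f_v(y)+\eta_r\le f_v(z')+\eta_r.$$
Hence $\|y-z'\|<r'$ by (T3). By (T2), $y$ is interior to $B(z,r)$, and so it is a local minimizer. ¤

We next give a condition under which all steps are accepted.

**Definition 1:** Given $(z,u,b)$ with $z\in X$, let $S=X\cap B(z,R)$ and $m(b')=\min_S\theta(\cdot\,;u,b')$. Put $\mu=500\eta/R^2$. The triple $(z,u,b)$ is *stable* if there is an $x^*\in S$ such that

$$\|x^*-z\|\le R/2,\tag{7}$$

$$\theta(x;u,b)\ge m(b)+\mu\|x-x^*\|^2\qquad\text{for all }x\in S,\tag{8}$$

$$m(b-s)\le m(b)+cs/2\qquad\text{for }0\le s\le6\eta/c.\quad ¤\tag{9}$$

By (8), $x^*$ is the unique minimizer of $\theta(\cdot\,;u,b)$ on $S$.

**Proposition 2:** Suppose that $(z_0,v,\beta)$ is stable. Put $r_0=R$, and generate $(z_k,r_k)$ by repeating the Refinement Step. Then every step is accepted, and $\|z_k-x^*\|\le r_k/2$ for all $k$. Moreover, $x^*$ is feasible for $P(v,\beta)$, and

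$$f_v(x)\ge f_v(x^*)+\mu\|x-x^*\|^2\quad\text{for all feasible }x\in B(x^*,R/2).\tag{10}$$

**Proof:** Suppose inductively that $B(z,r)\subset B(z_0,R)$ and $\|z-x^*\|\le r/2$. Write $m=m(\beta)$. Since $7/500<1/64$, (8) gives

$$x\in S,\quad\theta(x;v,\beta)\le m+7\eta_r\quad\Longrightarrow\quad\|x-x^*\|<r'/2 .\tag{11}$$

Let $s=6\eta_r/c$, and let $y$ minimize $\theta(\cdot\,;v,\beta-s)$ on $S$. By (9),
$$\theta(y;v,\beta)\le\theta(y;v,\beta-s)\le m+3\eta_r.$$
Thus $y\in B(z,r)$ by (11). Comparing $z'$ with $y$ and using (6) twice, we obtain

$$\theta(z';v,\beta-s)\le m+5\eta_r.\tag{12}$$

If $q(z')>\beta$, the left side of (12) would equal $\theta(z';v,\beta)+cs\ge m+6\eta_r$. Therefore (T1) holds, and $f_v(z')=\theta(z';v,\beta)\le m+5\eta_r$.

Now (11) gives $\|z'-x^*\|<r'/2$. Since $r'\le r/4$, (T2) follows, and so does the inductive hypothesis for $(z',r')$. Any $x$ as in (T3) has $\theta(x;v,\beta)\le m+7\eta_r$, so (T3) also follows from (11).

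Finally, $x^*$ is the limit of the feasible points $z_k$, $k\ge1$, and hence is feasible. Then (7) and (8) give (10). ¤

## 3. The Gain Function

We say that $(w,s)$ is a *$(\delta,\gamma)$-increment* if $w^1,\dots,w^n,s$ are independent, each $w^i$ has density $e^{-|r|/\delta}/(2\delta)$ on $\mathbb R$, and $s$ has density $e^{-r/\gamma}/\gamma$ on $[0,\infty)$.

We need two facts about functions of one variable. The first is a weighted Hardy–Littlewood maximal inequality.

**Lemma 1:** Let $\rho$ be a probability density on an interval $I$, with $\rho(r)\le e\rho(r')$ whenever $|r-r'|\le\delta$. Let $\nu$ be a nonnegative Borel measure on $I$, and let $A>0$. Call $[a,b]\subset I$ *heavy* if $0<b-a\le\delta$ and $\nu((a,b))>A(b-a)$. Then the union of the heavy intervals has $\rho$-probability at most $(2e/A)\int\rho\,d\nu$.

**Proof:** The union differs from the union of the interiors by a countable set. A compact subset of the latter is covered by finitely many of these open intervals. In a minimal such cover, no point belongs to more than two intervals. For each interval $J$,
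$$\int_J\rho\,dr\le e|J|\inf_J\rho\le(e/A)\int_J\rho\,d\nu.$$
Sum over the cover, and take the supremum over compact subsets. ¤

**Lemma 2:** Let $\psi$ be nonnegative and Lipschitz.

(i) If $\psi$ is convex on $\mathbb R$ and $\rho(r)=e^{-|r|/\delta}/(2\delta)$, then
$$\int|\psi'|\rho\,dr\le\frac1\delta\int\psi\rho\,dr,\qquad \int\rho\,d\psi'\le\frac1{\delta^2}\int\psi\rho\,dr.$$

(ii) If $\psi$ is nondecreasing on $[0,\infty)$ and $\rho(r)=e^{-r/\gamma}/\gamma$, then $\int\rho\,d\psi\le\gamma^{-1}\int\psi\rho\,dr$.

**Proof:** (i) For some $a\in[-\infty,\infty]$, $\psi$ is nonincreasing to the left of $a$ and nondecreasing to the right. Integrate $|\psi'|\rho$ by parts on each side. The boundary terms are nonpositive and $|\rho'|=\rho/\delta$, which gives the first inequality. Two integrations by parts give $\int\rho\,d\psi'=\delta^{-2}(\int\psi\rho\,dr-\psi(0))$, which gives the second.

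(ii) Here $\int\rho\,d\psi=\gamma^{-1}(\int\psi\rho\,dr-\psi(0))$. ¤

Given $(z,u,b)$ and $S=X\cap B(z,R)$, define the *gain function*

$$\Gamma(w,s)=\theta(z;u+w,b)-\min_S\theta(\cdot\,;u+w,b+s),\qquad w\in\mathbb R^n,\ s\ge0.\tag{13}$$

It is nonnegative, Lipschitz, convex in $w$ and nondecreasing in $s$. These properties require nothing of the geometry of the constraints.

**Proposition 3:** Let $(w,s)$ be a $(\delta,\gamma)$-increment, where $R\delta\ge2000n\eta$ and $c\gamma\ge6\eta$. Then

$$\Pr\{(z,u+w,b+s)\text{ is not stable}\}\le\Big(\frac{5n}{R\delta}+\frac{11}{c\gamma}\Big)E\Gamma+\frac{6\eta}{c\gamma}.\tag{14}$$

**Proof:** Write $\theta(x)=\theta(x;u+w,b+s)$, and let $x^*$ minimize $\theta$ on $S$. For $x\in S$ and $a\in\mathbb R^n$, (13) gives

$$\Gamma(w+a,s)\ge\Gamma(w,s)-[\theta(x)-\theta(x^*)]+\langle a,z-x\rangle .\tag{15}$$

Almost surely $\Gamma(\cdot,s)$ is differentiable at $w$. Taking $x=x^*$ in (15) then shows that $\nabla_w\Gamma=z-x^*$.

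*Condition (7).* Apply Lemma 2(i) in each coordinate, with the others fixed. This gives $E\|z-x^*\|\le nE\Gamma/\delta$. Hence (7) fails with probability at most $2nE\Gamma/(R\delta)$.

*Condition (8).* On each line parallel to the $i$th unit vector $e_i$, apply Lemma 1 with $A=2R/\delta$ to the second derivative measure of $\Gamma(\cdot,s)$. By Lemma 2(i) and Fubini's theorem, $w^i$ lies in a heavy interval with probability at most $e\,E\Gamma/(R\delta)$. If this happens for no $i$, then for every $i$ and $|r|\le\delta$,
$$\Gamma(w+re_i,s)\le\Gamma(w,s)+r(z-x^*)^i+(R/\delta)r^2.$$
Together with (15), this gives
$$\theta(x)-\theta(x^*)\ge r(x^*-x)^i-(R/\delta)r^2\qquad(x\in S).$$
Choose $i$ to maximize $|(x^*-x)^i|$, and take $r=\delta(x^*-x)^i/(2R)$, which satisfies $|r|\le\delta$. We obtain
$$\theta(x)-\theta(x^*)\ge\frac{\delta}{4nR}\|x-x^*\|^2\ge\mu\|x-x^*\|^2.$$

*Condition (9).* The probability that $s<6\eta/c$ is at most $6\eta/(c\gamma)$. If $s\ge6\eta/c$ and (9) fails, then $s$ is the right endpoint of an interval in $[0,\infty)$, of length at most $\gamma$, over which $\Gamma(w,\cdot)$ has mean slope greater than $c/2$. By Lemmas 1 and 2(ii), this has probability at most $4e\,E\Gamma/(c\gamma)$.

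Since $2+e<5$ and $4e<11$, (14) follows. ¤

## 4. The Algorithm

It remains to reach a trust region in which the expected gain is small. Given $\alpha\in(0,10^{-3}]$, set

$$c=\frac{\Delta}{\alpha^2\sigma},\qquad M=(1+c)L,\qquad T=\Big\lceil2n^3c^2\big(4n^3c^2M/\Delta\big)^{2/\omega}\Big\rceil,\tag{16}$$

$$R=c\sqrt{2n^3/T},\qquad\delta=\alpha\sigma/\sqrt{2nT},\qquad\gamma=\alpha\sigma/T.\tag{17}$$

Then $R^\omega\le\Delta/(4n^3c^2M)\le1$, and substitution gives

$$R\delta=\frac{n\Delta}{\alpha T},\qquad c\gamma=\frac{\Delta}{\alpha T},\qquad\eta\le\frac{\Delta}{2T}.\tag{18}$$

In particular, the hypotheses of Proposition 3 hold.

**Algorithm**

Parameters: $\alpha\in(0,10^{-3}]$, $\varepsilon\in(0,1/16]$, and the quantities (16), (17).

Step 0: Draw $\tau$ uniformly from $\{1,\dots,T\}$, and independently draw $T$ independent $(\delta,\gamma)$-increments $(w_t,s_t)$. For $0\le t\le\tau$, set
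$$u_t=v-\sum_{i=t+1}^{\tau}w_i,\qquad b_t=\beta-\sum_{i=t+1}^{\tau}s_i.$$

Step 1: For $t=1,\dots,\tau-1$, let $x_t$ minimize $\hat\theta_{x_{t-1}}(\cdot\,;u_t,b_t)$ over $X\cap B(x_{t-1},R)$.

Comment: The next pair of data, $(u_\tau,b_\tau)$, is $(v,\beta)$.

Step 2: Set $z=x_{\tau-1}$ and $r=R$.

Step 3: Compute $(z',r')$ by the Refinement Step. If it is not accepted, report failure and stop.

Step 4: If $r'\le\varepsilon$, return $z'$. Otherwise set $(z,r)=(z',r')$ and go to Step 3. ¤

**Theorem 1:** Suppose that Assumptions 1–3 hold.

(a) The Algorithm makes at most $T+O(\omega^{-1}\log\log(1/\varepsilon))$ evaluations, where the implied constant is absolute. For fixed $\omega$, $T$ is polynomial in $n$, $L$, $\Delta$, $1/\sigma$ and $1/\alpha$. For $\omega=1$,
$$T\le1+128\,n^9L^2\Delta^6\sigma^{-8}\alpha^{-16}.$$

(b) Any point returned is feasible for $P(v,\beta)$ and lies within $\varepsilon$ of a local minimizer of $P(v,\beta)$.

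(c) With probability at least $1-40\alpha$, over $(v,\beta)$ and the draws in Step 0, the Algorithm returns a point within $\varepsilon$ of a strict local minimizer $x^*$ satisfying (10). The event and the point $x^*$ can be taken to be the same for all $\varepsilon$.

**Proof:** The points $x_0,\dots,x_{\tau-1}$ need at most $T$ evaluations. The radii satisfy $r_k\le4^{-(1+\omega/2)^{k-1}}$ for $k\ge1$. This and (16) give (a). Part (b) is Proposition 1. By Proposition 2, part (c) will follow if $(x_{\tau-1},u_\tau,b_\tau)$ is stable with probability at least $1-40\alpha$.

We first analyze a *forward experiment*. In it, $(u_0,b_0)$ has the law of $(v,\beta)$ and is independent of $\tau$ and the increments. For $t=1,\dots,T$, put $u_t=u_{t-1}+w_t$ and $b_t=b_{t-1}+s_t$, and define $x_t$ as in Step 1. Translate coordinates so that $x_0=0$.

Let $\theta_t=\theta(\cdot\,;u_t,b_t)$. Let $\Gamma_t$ be the gain (13) of the triple $(x_{t-1},u_{t-1},b_{t-1})$ at $(w_t,s_t)$. By (6), $x_t$ minimizes $\theta_t$ on its trust region to within $2\eta$. Therefore

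$$\Gamma_t\le\theta_{t-1}(x_{t-1})-\theta_t(x_t)+\langle w_t,x_{t-1}\rangle+2\eta .\tag{19}$$

The inner product has mean zero, because $w_t$ is independent of $x_{t-1}$. Since $q(x_0)\le0\le b_0$, we have $\theta_0(x_0)=f(x_0)$. Also,
$$\theta_T(x_T)\ge\min_Xf-\|u_T\|\operatorname{diam}X,\qquad E\|u_T\|\le E\|v\|+\delta\sqrt{2nT}\le E\|v\|+1.$$
Summing (19), and using (4) and (18), we get

$$\sum_{t=1}^TE\Gamma_t\le\Delta+2T\eta\le2\Delta.\tag{20}$$

Apply Proposition 3 conditionally on the history up to time $t-1$. By (18), the triple $(x_{t-1},u_t,b_t)$ fails to be stable with probability at most $16\alpha T\,E\Gamma_t/\Delta+3\alpha$. Since $\tau$ is independent and uniform, (20) shows that the triple at time $\tau$ fails to be stable with probability at most $35\alpha$.

Now return to the Algorithm. Its final triple is the same function of $\tau$, the increments and $(u_0,b_0)$ as in the forward experiment. Only the conditional law of $(u_0,b_0)$ differs: it is translated by $-\sum_{t\le\tau}(w_t,s_t)$. By Assumption 2, the two probabilities of failure differ by at most
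$$\frac1\sigma E\Big(\Big\|\sum_{t\le\tau}w_t\Big\|+\sum_{t\le\tau}s_t\Big)\le\frac{\delta\sqrt{2nT}+T\gamma}{\sigma}=2\alpha .$$
The total is at most $37\alpha$. ¤

As in [14], a test which detects failure allows the parameters to be chosen automatically.

**Corollary 1:** Suppose that Assumptions 1–3 hold, but that $\sigma$ and $\Delta$ are unknown. For $j=10,11,\dots$, run the Algorithm with $2^j,2^{-j},2^{-j}$ in place of $\Delta,\sigma,\alpha$, until a point is returned. This procedure stops almost surely, with a feasible point within $\varepsilon$ of a local minimizer of $P(v,\beta)$. For each $N\ge\max\{2^{10},n,L,\Delta,1/\sigma\}$, with probability at least $1-40/N$ it uses at most
$$N^{O(1/\omega)}+O\big(\omega^{-1}\log N\,\log\log(1/\varepsilon)\big)$$
evaluations.

**Proof:** The evaluation count and Proposition 1 apply to every run. Theorem 1(c) applies to the run with $j=\lceil\log_2N\rceil$. Sum the counts up to this run. Letting $N\to\infty$ gives termination. ¤

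For regular problems, the constraints need not be relaxed. Let $q$ be given by (2). Call $\kappa\in(0,1]$ a *regularity constant* if every $x\in X$ with $0<q(x)\le\kappa$ is a limit of points $y\in X\setminus\{x\}$ with $q(y)\le q(x)-\kappa\|y-x\|$.

Such a constant exists if the feasible set of (1) lies in the interior of $X$ and, as in [14], the active constraint gradients are independent at each feasible point. Indeed, at such a point, and for each pattern of signs of the $g^i$, some direction decreases all the signed $g^i$ and all the active $h^j$. One of these finitely many directions decreases $q$ at a uniform rate at each nearby infeasible point. Compactness then gives $\kappa$.

**Corollary 2:** Suppose that Assumptions 1 and 3 hold, that (1) has a known regularity constant $\kappa$, and that $f$ has a known Lipschitz constant $\ell$ on $X$. Let $v$ satisfy the conditions of Assumption 2 with $\beta$ and $a'$ omitted. Then, with probability at least $1-41\alpha$, one can find a point within $\varepsilon$ of a strict local minimizer of
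$$\min\{f_v(x)\mid g(x)=0,\ h(x)\le0,\ x\in X\}.$$
For fixed $\omega$, the number of evaluations is a polynomial in $n,L,\ell,\Delta,E\|v\|,1/\sigma,1/\kappa,1/\alpha$, plus $O(\log\log(1/\varepsilon))$.

**Proof:** Draw $\beta$ independently and uniformly from $[0,\kappa]$, and let $c'=(1+\ell+E\|v\|/\alpha)/\kappa$. Apply Theorem 1 with $f+c'q$, $(1+c')L$ and $\min\{\sigma,\kappa\}$ in place of $f$, $L$ and $\sigma$.

With probability at least $1-\alpha$, we have $c'\kappa>\ell+\|v\|$. In that case, if $q(x^*)>0$, the points $y$ in the definition of $\kappa$ would satisfy $q(y)\le\beta$ and have a smaller value of $f_v+c'q$. Hence $q(x^*)=0$, and (10) gives the conclusion. ¤

With separate shifts of the constraints, we recover the nondegenerate second order sufficiency conditions which are assumed in [14].

**Corollary 3:** Let $f$ and $h$ have Hölder continuous Hessians, with any equalities written as pairs of inequalities, and let Assumptions 2 and 3 hold. Let $b\ge0$ be a random vector which has a density and is independent of $(v,\beta)$. Apply the Algorithm with $h-b$ in place of $h$. Almost surely on the event in Theorem 1(c), if $x^*$ is interior to $X$, then the active gradients are independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on their common null space.

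**Proof:** By (7) and (8), $x^*$ is an unconstrained local minimizer of (5), so Kuhn–Tucker multipliers exist. The rest is the argument of [18]. For each index set $J$, consider the $C^1$ map
$$(x,\lambda)\mapsto\Big(-\nabla f(x)-\sum_{j\in J}\lambda^j\nabla h^j(x),\ (h^j(x))_{j\in J}\Big),$$
whose domain and range have the same dimension. Its critical values form a null set, as does the image of each hyperplane $\lambda^j=0$.

Continuity under translation in Assumption 2 implies that $v$ has a density. Hence $(v,(b^j+\beta)_{j\in J})$ almost surely avoids these null sets. Take $J$ to be the active set at $x^*$. The multipliers are then nonzero and the Kuhn–Tucker matrix is nonsingular. Thus the active gradients are independent and the reduced Hessian is nonsingular. It is positive semidefinite by the second order necessary condition, and so it is positive definite. ¤

## 5. Necessity of the Hypotheses

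In this section an evaluation may return derivatives of all orders, and $C$ denotes various absolute constants. The notation introduced here is local to this section.

**Theorem 2:** For infinitely many $n$ there is a family $\mathcal F$ of $C^\infty$ functions on $\mathbb R^n$, with $\|\nabla^2f\|\le C\sqrt n$ everywhere and $|f|<3n^2$ on $X=B(0,2n)$, which has the following property. Let $v$ have any distribution on $B(0,n)$. Let a randomized algorithm be given $v$ and make at most $2^{\sqrt n/10}$ evaluations. Then, for some $f\in\mathcal F$, its output lies within distance 1 of a local minimizer of $f_v$ on $X$ with probability at most $1/10$.

We shall make it hard to find any point at which $\nabla^2f$ is positive semidefinite, a property which no linear perturbation affects. The construction combines a counter with geometrically decreasing weights, familiar from discrete local search [16], with hidden random vectors as in [3].

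**Proof:** *The functions.* Let $d$ be large, $k=40d$ and $n=(2d+1)k$. Let $a_0$ be the 1-periodic function equal to $(2r-1)^2$ on $[0,1]$. Fix the following $C^\infty$ functions, all with values in $[0,1]$:

- a 1-periodic function $a$, with $|a-a_0|\le0.01$, and $a=a_0$ wherever $a_0\le0.95$;
- a nondecreasing function $\varphi$ on $[0,1]$, with $\varphi=0$ on $[0,0.8]$ and $\varphi'=1$ on $[0.85,1]$;
- a nondecreasing function $\chi$ on $[0,1]$, with $\chi=0$ on $[0,0.85]$ and $\chi=1$ on $[0.9,1]$.

The mean of $a$ is at most $0.35$, and $a''=8$ wherever $a<0.9$.

Consider the binary tree whose nodes are the words $u$ in the letters $1,2$, of length $|u|\le d$. Divide the coordinates into $2d+1$ blocks of size $k$. Assign one block to the root $\emptyset$, and one to each pair consisting of a positive length and a last letter. Let $x_u$ be the block assigned in this way to $u$. Give each node an independent *key* $\xi_u$, uniform on $[0,1)^k$, and put
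$$t_u(x)=\frac1k\sum_{i=1}^ka\big(3^{|u|}x_u^i-\xi_u^i\big),\qquad\chi_u=\chi(t_u).$$
Set $V_u=t_u$ at the leaves, and define recursively

$$W_u=\varphi(t_u)+(1-\chi_u)V_u+2\chi_u,\qquad V_u=\chi_{u1}\chi_{u2}t_u+\tfrac19\big(W_{u1}+\chi_{u1}W_{u2}\big).\tag{21}$$

By induction, $0\le V_u\le2$ and $0\le W_u\le3$. When the $t$'s are regarded as independent variables, $V_u$ and $W_u$ are nondecreasing in each of them. The family $\mathcal F$ consists of the functions
$$f(x)=\tfrac12\|x\|^2-kW_\emptyset(x).$$

*Bounds on derivatives.* For $|u|=l$ we have $\|\nabla t_u\|\le C3^l/\sqrt k$ and $\|\nabla^2t_u\|\le C9^l/k$. At an internal node, $V_u$ is a fixed smooth function of $(t_u,t_{u1},t_{u2})$, plus
$$\tfrac19\big[(1-\chi_{u1})V_{u1}+\chi_{u1}(1-\chi_{u2})V_{u2}\big].$$
The two coefficients in the bracket are nonnegative and sum to at most 1.

Let $G_l$ and $H_l$ be the suprema of $\|\nabla V_u\|$ and $\|\nabla^2V_u\|$ over $x$ and $|u|=l$. Then $G_l\le C3^l/\sqrt k+G_{l+1}/9$, so that $G_l\le C3^l/\sqrt k$. It follows that $H_l\le C9^l/k+H_{l+1}/9$, so that $H_0\le Cd/k$. Therefore
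$$\|\nabla f(x)-x\|\le C\sqrt k,\qquad\|\nabla^2f\|\le Cd\le C\sqrt n.$$
Also $|f|\le2n^2+3k<3n^2$ on $X$. On the boundary of $X$ we have $\langle x,\nabla f_v(x)\rangle>0$, so every local minimizer is interior.

*Location of the local minimizers.* We claim that if $t_u<0.9$, then the subtree rooted at $u$ contains a node $z$ such that

$$t_z<0.9,\qquad\partial W_u/\partial t_z\ge9^{|u|-|z|},\tag{22}$$

and such that, with the other blocks fixed, $W_u$ depends on $x_z$ only through $t_z$.

Take $z=u$ if $t_u\ge0.85$, or if $u$ is a leaf, or if $t_{u1},t_{u2}\ge0.9$. In these cases the claim follows directly from (21). In all other cases $\chi_u=0$, and we use induction.

- If $t_{u1}<0.9$, take the node $z$ supplied for $u1$. If $z\ne u1$, then $\chi_{u1}=0$, so the subtree at $u2$ contributes nothing to $V_u$.
- If $t_{u1}\ge0.9>t_{u2}$, take the node $z$ supplied for $u2$. Here $\chi_{u1}=1$, so $W_{u1}=\varphi(t_{u1})+2$ does not depend on deeper blocks.

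If $z$ is a child of $u$, no other node below $u$ shares its block. The assertion about dependence therefore holds in each case, and (22) follows from (21) and monotonicity.

Now suppose that $t_\emptyset(x)<0.9$, and take $z$ as in the claim. We have $|\partial^2W_\emptyset/\partial t_z^2|\le C9^{-|z|}$. This is clear for the root. If $z$ has parent $y$, it holds because $t_z$ enters only through $V_y$, and $W_\emptyset$ is affine in $V_y$ with slope at most $9^{-|y|}$.

Some term of the average $t_z$ is less than $0.9$. For the corresponding coordinate,
$$\frac{\partial^2W_\emptyset}{\partial(x_z^i)^2}\ge\frac8k-\frac C{k^2}\ge\frac4k .$$
Thus $\nabla^2f(x)$ has a negative diagonal entry. We conclude that every local minimizer of $f_v$ on $X$ satisfies $t_\emptyset\ge0.9$.

*The number of evaluations.* Say that $x$ *hits* $u$ if $t_u(x)\ge0.8$. By Hoeffding's inequality, a point independent of $\xi_u$ hits $u$ with probability at most $e^{-0.4k}$.

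The function $a_0$ is convex between its peaks, so $a_0(r-\xi)+a_0(r-\xi')\le1+a_0(\xi-\xi')$. Hence two distinct nodes sharing a block satisfy, for all $x$,
$$t_u(x)+t_{u'}(x)\le1.02+\frac1k\sum_ia_0(\xi_u^i-\xi_{u'}^i).$$
The last average has mean $1/3$. By Hoeffding's inequality, except with probability $4^{d+1}e^{-k/18}$, all such averages are at most $1/2$. In that case no point hits two nodes sharing a block.

Simulate the algorithm while maintaining a set $K$ of nodes whose keys have been revealed. Initially $K$ consists of the leaves. At an evaluation point $x$, add to $K$ every node both of whose children were already in $K$ and are hit by $x$. Then answer using (21), with $t_u$ replaced by $0$ for $u\notin K$.

The answer is correct if $x$ hits no node outside the previous $K$. Indeed, for a node $u$ still outside $K$, the quantities $\varphi(t_u)$, $\chi_u$ and $\chi_{u1}\chi_{u2}$ then vanish near $x$.

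Unrevealed keys remain independent and uniform. Let $Q\le2^{\sqrt n/10}\le2^{0.9d}$ be the number of evaluations. The probability that an evaluation point or the output hits a node outside the current $K$ is at most $(Q+1)2^{d+1}e^{-0.4k}$.

Both exceptional probabilities tend to zero as $d\to\infty$. Outside these events the simulation is faithful, and each evaluation adds at most $d$ nodes to $K$. The root can be in $K$ only when all $2^d-1$ internal nodes are, and $Qd<2^d-1$. Hence the output has $t_\emptyset<0.8$. Since $\|\nabla t_\emptyset\|\le C/\sqrt k$, its distance from every local minimizer exceeds 1. Averaging over the keys gives the required $f$. ¤

Thus Theorem 1 fails for $\omega=0$. A change of scale gives the remaining statements.

**Corollary 4:** Let $\omega=L=1$, and let $\Delta$ be polynomial in $n$. If either $v=0$ or $\beta=0$ is imposed, then $2^{\Omega(\sqrt n)}$ evaluations can be necessary to come within distance 1 of a local minimizer with probability greater than $1/10$. In the second case, the linear perturbation may have any distribution on the ball of radius $1/2$.

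**Proof:** For fixed $n$, the third derivatives of the members of $\mathcal F$ have a common bound. Choose $\zeta\in(0,1]$ so that each $\zeta f$ has a 1-Lipschitz Hessian.

For $v=0$, minimize $\zeta f$ on $X$, and apply Theorem 2.

For $\beta=0$, minimize $x^0$ over $(x^0,x)\in[-3n^2,3n^2]\times X$ subject to $\zeta(f(x)-x^0)\le0$, starting from $(3n^2,0)$. After a linear perturbation $(v^0,v)$, every local minimizer has $x^0=f(x)$, with $x$ a local minimizer of $f_{v/(1+v^0)}$ on $X$. Theorem 2 again applies. ¤

## Conclusion

For problems with Hölder continuous second derivatives and a feasible starting point, the perturbation (3) can take the place of the regularity and nondegeneracy hypotheses of classical convergence theory. With high probability, polynomially many evaluations then lead to superlinear convergence to a strict local minimizer.

The result concerns evaluations, and we claim no polynomial bound on running time. The subproblems, including the test (T3), are global problems on known models and are NP-hard in general. The exponents in (16) are large and have not been optimized, and the Algorithm has not been tested numerically.
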